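\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\cv}{\operatorname{cv}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Gaussian Approximation and Moderate Deviations of Stationary Linear Hawkes Processes at the Rate of the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

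\begin{abstract}
We study stationary linear Hawkes processes on $\R^d$ with finitely many components, non-negative kernels and finite positive intensities, observed in a bounded convex window. The class contains all subcritical Hawkes cluster processes and all ergodic solutions of the classical Hawkes equation on the line, critical ones included. We prove that three quantities, each maximized over the components, agree up to factors depending only on $d$: the Kolmogorov (or Wasserstein) distance between the standardized count and the Normal law, the relative $L^1$ error in the law of large numbers, and the coefficient of variation of the count, truncated at $1$. The factors do not depend on the kernels, the number of components, the distance to criticality or the window. The largest coefficient of variation also controls all the standardized cumulants, which gives Bernstein and Cram\'er bounds and moderate deviations on an optimal range. For a univariate process started from an empty past, with baseline $\lambda$ and a kernel $g$ of mass at most $1$, we show that the exact order of the Normal approximation error at time $T$ is $\min\{1,(\lambda\int_0^T(1-\int_0^tg)\,\dd t)^{-1/2}\}$.
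\end{abstract}

\section{Introduction}

When is the number of points of a Hawkes process close to Gaussian, and how close is it? For a fixed subcritical process, central limit theorems go back to \cite{HO,BDHM}, rates of convergence were obtained in \cite{HHKR,KPR,CMR}, and moderate deviations in \cite{Zhu}. Khabou and Torrisi \cite{KT} wrote the count as a Poisson shot noise and obtained bounds that involve the kernel only through its mass $h<1$. For instance, for a stationary process with baseline intensity $\lambda$, the Wasserstein distance between the standardized count in $C$ and the Normal law is at most
\begin{equation}\label{eq:KT}
\frac{1+2h}{(1-h)^5\sqrt{\lambda\Leb(C)}}.
\end{equation}
They left the multivariate case open.

Such bounds degenerate near criticality, and there the answer does depend on the kernel. Nearly unstable processes can have non-Gaussian limits \cite{JR}. Critical processes started from an empty past have a non-Gaussian limit when the kernel has a finite mean, and a Gaussian one when it has an infinite mean and a regularly varying tail \cite{HX}. There are also stationary processes with $h=1$ and $\lambda=0$ \cite{BM}, for which \eqref{eq:KT} is meaningless. In a network, all these regimes can occur together.

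We show that one criterion governs every stationary case with a convex window: \emph{the Gaussian approximation holds exactly when the law of large numbers does, and with the same error}. Let $X_1,\dots,X_D$ be the counts of the components, $W_1,\dots,W_D$ their standardized versions, and $G$ a standard Normal variable. Theorem \ref{thm:main} states that
\begin{equation}\label{eq:intro}
\max_j d_K(W_j,G)\ \asymp\ \max_j\E\Big|\frac{X_j}{\E X_j}-1\Big|\ \asymp\ \min\Big\{1,\max_j\frac{\sqrt{\Var X_j}}{\E X_j}\Big\},
\end{equation}
with constants depending only on the dimension of the space. On the line they are absolute. We assume no spectral gap and no moment, smoothness or regular variation of the kernels. Finiteness of the variance is part of the conclusion. To our knowledge, this is the first determination of the order of the error that is valid for each kernel and each window size, and the first Berry--Esseen bound for stationary critical Hawkes processes.

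Section \ref{sec:model} introduces the processes, and Section \ref{sec:informal} describes the results and the method. Section \ref{sec:cp} collects facts on compound Poisson variables and cumulants. The main theorem and its consequences are in Section \ref{sec:main}. Sections \ref{sec:empty} and \ref{sec:gen} treat processes with an empty past and generalized compound Hawkes processes. Section \ref{sec:concl} concludes, and Section \ref{sec:proofs} contains the proofs of the lemmas.

\section{Stationary Hawkes processes}\label{sec:model}

Fix $d,D\geq1$ and let $E:=\R^d\times\{1,\dots,D\}$. A point process $N$ on $E$ is identified with its components $N_1,\dots,N_D$. We write $\nu(f)$ for the integral of $f$ against a measure $\nu$, and $\mathcal K$ for the set of bounded Borel functions $f:E\to[0,\infty)$ with bounded support.

Let $g_{ij}:\R^d\to[0,\infty)$ be integrable, with masses $h_{ij}$. Let $\lambda_j\geq0$ and $m_j\in(0,\infty)$ satisfy
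\begin{equation}\label{eq:balance}
m_j=\lambda_j+\sum_i m_ih_{ij},\qquad 1\leq j\leq D.
\end{equation}
Then the matrix $\mathbf h=(h_{ij})$ has spectral radius at most $1$. Let $\mu$ and $\lambda$ be the measures on $E$ with densities $m_j$ and $\lambda_j$ on $\R^d\times\{j\}$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For $f\geq0$ put
\[
Af(x,i):=\sum_j\int g_{ij}(y)f(x+y,j)\,\dd y,\qquad Rf:=\sum_{n\geq0}A^nf.
\]
Relation \eqref{eq:balance} says that $\mu(f)=\lambda(f)+\mu(Af)$. The operator $A$ is the Fourier multiplier with matrix $\hat g(\omega):=(\int e^{\mathrm i\omega\cdot y}g_{ij}(y)\,\dd y)_{i,j}$. If $\omega\neq0$ and $h_{ij}>0$, then $|\hat g_{ij}(\omega)|<h_{ij}$. Hence $\hat g(\omega)$ has spectral radius less than $1$, and
\begin{equation}\label{eq:det}
\det(I-\hat g(\omega))\neq0\qquad\text{for }\omega\neq0.
\end{equation}

\subsection{Subcritical and critical cluster processes}

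Let each point $(x,i)$ have children of type $j$ according to a Poisson process with intensity $g_{ij}(\cdot-x)$, independently of everything else. For $z\in E$, let $Z_z$ be the family formed by $z$ and all its descendants. If $\mathbf h$ has spectral radius less than $1$, the \emph{subcritical Hawkes process} is the union of the families of a Poisson process of ancestors with mean measure $\lambda$ \cite{HO,BMR}. It has mean measure $\mu$, because in this case $\lambda(Rf)=\mu(f)$.

To include critical processes we follow \cite{BM}. For $0<r<1$, let $N^{(r)}$ be the subcritical Hawkes process with kernels $rg_{ij}$ and baselines $r\lambda_j+(1-r)m_j$. Its mean measure is again $\mu$.

\begin{Definition}\label{def:hawkes}
A \emph{stationary Hawkes process} with parameters $(m,g)$ is a point process on $E$ that has mean measure $\mu$ and is the weak limit of $N^{(r)}$ as $r\uparrow1$.
\end{Definition}

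Put $\varphi(x):=e^{-x}-1+x$. For $f\in\mathcal K$, let $w_f$ be the increasing limit of the iteration $w^0=0$, $w^{n+1}=f+A(1-e^{-w^n})$. It is bounded and solves
\begin{equation}\label{eq:w}
w_f=f+A(1-e^{-w_f}).
\end{equation}

\begin{Lemma}\label{le:laplace}
A point process $N$ with mean measure $\mu$ is a stationary Hawkes process with parameters $(m,g)$ if and only if
\begin{equation}\label{eq:laplace}
\log\E e^{\mu(f)-N(f)}=\mu(\varphi(w_f))\qquad\text{for all }f\in\mathcal K.
\end{equation}
In that case, for each $f\in\mathcal K$, the variable $N(f)$ is compound Poisson and is the limit in law of $N^{(r)}(f)$. Subcritical Hawkes processes satisfy \eqref{eq:laplace}.
\end{Lemma}

\subsection{Classical Hawkes processes}

Definition \ref{def:hawkes} covers every ergodic process of finite positive intensities that is defined by a linear stochastic intensity, as in \cite{H}.

\begin{Lemma}\label{le:classical}
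Let $d=1$ and let the $g_{ij}$ vanish on $(-\infty,0]$. Let $N$ be a stationary ergodic point process on $E$, with no two points at the same time and with $m_j:=\E N_j((0,1])\in(0,\infty)$. Suppose that, with respect to the history $(\mathcal F_t)$ of $N$, each $N_j$ has stochastic intensity
\begin{equation}\label{eq:intensity}
\Lambda_j(t)=\lambda_j+\sum_i\int g_{ij}(t-s)\,N_i(\dd s).
\end{equation}
Then \eqref{eq:balance} holds and $N$ is a stationary Hawkes process with parameters $(m,g)$.
\end{Lemma}

These two lemmas are preparatory and are proved in Section \ref{sec:proofs}. Formulas of the type \eqref{eq:laplace} originate in \cite{HO}; see \cite[Theorem 2.4]{HX} for an empty past. Uniqueness and infinite divisibility of ergodic univariate critical processes are discussed in \cite{Kir}.

\section{Informal description of the results}\label{sec:informal}

The \emph{standardization} of a random variable $X$ is $(X-\E X)/\sqrt{\Var X}$, and $\kappa_n(X)$ is its $n$th cumulant. For $X\geq0$, the coefficient of variation is $\cv(X):=\sqrt{\Var X}/\E X$. A \emph{convex window} is a bounded convex Borel subset of $\R^d$ with non-empty interior. Given a stationary Hawkes process $N$ and a convex window $C$, set
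\begin{equation}\label{eq:eps}
X_j:=N_j(C),\qquad \eps:=\max_j\cv(X_j),\qquad \delta:=\max_j\E\Big|\frac{X_j}{\E X_j}-1\Big|,
\end{equation}
and let $W_j$ be the standardization of $X_j$. We prove the following.

\smallskip
\noindent$(i)$ The equivalence \eqref{eq:intro} holds, in the Kolmogorov and in the Wasserstein distance, and $\kappa_n(W_j)\leq n!(K\eps)^{n-2}$ for $n\geq3$, with $K$ depending only on $d$ (Theorem \ref{thm:main}).

\noindent$(ii)$ Moderate deviations hold on all scales $o(1/\eps)$. For a component attaining $\eps$, they hold on no other scale (Corollary \ref{cor:mdp}).

\noindent$(iii)$ The vector $(W_1,\dots,W_D)$ is approximately Gaussian over rectangles as soon as $\eps^2\log^7(2D)$ is small (Corollary \ref{cor:joint}).

\noindent$(iv)$ Each fixed stationary Hawkes process, critical or not, satisfies the central limit theorem along every sequence of bounded Borel sets whose measure diverges (Theorem \ref{thm:borel}).

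\noindent$(v)$ For a univariate process with an empty past and a kernel of mass at most $1$, the order of the error is an explicit function of $\lambda$, $g$ and $T$ (Theorem \ref{thm:empty}).

\noindent$(vi)$ In the univariate subcritical case, the distance and cumulant bounds extend to light-tailed marks and offspring laws (Theorem \ref{thm:gen}).

\smallskip
The method is as follows. One has $\E N(f)=\mu(f)$ and $\Var N(f)=\|Rf\|^2$. So a law of large numbers with relative error $\eps$ says that $R$ maps $L^1(\mu)$ to $L^2(\mu)$ with norm about $\eps$, on non-negative functions that are constant at the scale of the window. The nonlinear part of \eqref{eq:w} is quadratic, so it maps $L^2(\mu)$ back to $L^1(\mu)$. These two facts close a fixed point argument in which $\eps$ is the only parameter and the size of a family never appears. Read backwards, the same equation turns a law of large numbers in $L^1$ into one in $L^2$.

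The functions that arise are not constant at the scale of the window, and for an irregular kernel they may oscillate strongly. We handle this with a Wiener amalgam norm \cite{FS}, which positivity and stationarity allow us to compare with $\|\cdot\|$.

\section{Gaussian approximation and moderate deviations of compound Poisson variables}\label{sec:cp}

The Kolmogorov distance $d_K$ is the uniform distance between distribution functions. The Wasserstein distance is $d_W(X,Y):=\sup|\E p(X)-\E p(Y)|$, the supremum being over $1$-Lipschitz functions $p$.

Let $X$ be compound Poisson with $0<\Var X<\infty$. Let $W$ be its standardization and $\nu$ the L\'evy measure of $W$. By \cite[Theorem 4.1]{KT} for $d_W$, and by the Berry--Esseen inequality for Poisson sums \cite{KS} for $d_K$,
\begin{equation}\label{eq:BE}
\max\{d_K(W,G),d_W(W,G)\}\leq\int|x|^3\,\nu(\dd x).
\end{equation}
If $X\geq0$, the right-hand side is $\kappa_3(W)$. The following lower bound, proved in Section \ref{sec:proofs}, is in the spirit of the reversed Berry--Esseen inequality of Hall and Barbour \cite{HB}.

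\begin{Lemma}\label{le:lower}
There is an absolute constant $c>0$ such that, if moreover $X\geq0$,
\[
\min\{d_K(W,G),d_W(W,G)\}\geq c\min\{1,\cv(X)\}.
\]
\end{Lemma}

\begin{Definition}
A random variable $W$ with mean $0$ and variance $1$ satisfies $\mathbf S(\Delta)$ if $|\kappa_n(W)|\leq n!/\Delta^{n-2}$ for all $n\geq3$.
\end{Definition}

This is the Statulevi\v cius condition with exponent $\gamma=0$. It has three known consequences \cite{SS,DE,DJS}, in which $c_0$ and $K_0$ are absolute constants.

\smallskip
\noindent\textbf{BCI} (Bernstein inequality). For $x\geq0$, $\PP(|W|\geq x)\leq2\exp(-\frac14\min\{x^2/2,x\Delta\})$.

\noindent\textbf{NACC} (Cram\'er bound). If $\Delta\geq K_0$ and $0\leq x\leq c_0\Delta$, then
\[
\Big|\log\frac{\PP(\pm W\geq x)}{\PP(G\geq x)}\Big|\leq K_0\frac{1+x^3}{\Delta}.
\]

\noindent\textbf{MDP} (moderate deviation principle on the scale $a_\ell$). If $W^{(\ell)}$ satisfies $\mathbf S(\Delta_\ell)$, $a_\ell\to\infty$ and $a_\ell/\Delta_\ell\to0$, then $W^{(\ell)}/a_\ell$ satisfies the large deviation principle with speed $a_\ell^2$ and rate function $x^2/2$.

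\section{Gaussian approximation and moderate deviations of stationary Hawkes processes}\label{sec:main}

\subsection{Gaussian approximation and the law of large numbers}

\begin{Theorem}\label{thm:main}
There are constants $c,K\in(0,\infty)$, depending only on $d$, with the following property. For every stationary Hawkes process and every convex window, in the notation \eqref{eq:eps}, we have $\eps<\infty$ and:

\noindent$(i)$ Each of the numbers
\[
\delta,\qquad \max_jd_K(W_j,G),\qquad\max_jd_W(W_j,G)
\]
lies between $c\min\{1,\eps\}$ and $K\min\{1,\eps\}$.

\noindent$(ii)$ If $a_1,\dots,a_D\geq0$ are not all zero, the standardization $W$ of $\sum_ja_jX_j$ satisfies $\mathbf S(1/(K\eps))$, and $d_K(W,G)$ and $d_W(W,G)$ are at most $K\eps$. When $d=1$, both distances are at most $27\eps$.
\end{Theorem}

\begin{Remark}\rm
The lower bound on the distances holds component by component, by Lemma \ref{le:lower}. The upper bound does not. Take $D=2$, $C=(0,1]$, $\lambda_1=1$, $\lambda_2=\ell^{3/2}$, $g_{12}=\ell\one_{(0,1]}$ and the other kernels zero. Given $N_1$, the count $X_2$ is Poisson with mean $\ell^{3/2}+\ell S$, where $S=\int(1-|s|)_+N_1(\dd s)$. As $\ell\to\infty$, $\cv(X_2)\to0$, while $W_2$ converges in law to the standardization of $S$, which is bounded below.
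\end{Remark}

The proof rests on one lemma and two propositions. We first fix a tiling adapted to $C$. By John's ellipsoid theorem there is a parallelepiped
\[
Q=x_0+\Big\{\sum_kt_kb_k:\ t\in(0,1]^d\Big\}\subset C
\]
such that $C$ is covered by at most $L$ translates of $Q$ by the lattice $\sum_k\mathbb Zb_k$, where $L$ depends only on $d$. If $d=1$, we modify $C$ by a null set and take $Q=C$ and $L=1$. Put $q:=3^d$.

A \emph{cell} is a set $Q'\times\{j\}$, where $Q'$ is a lattice translate of $Q$. A \emph{step function} is a non-negative function that is constant on each cell. For $f\geq0$, let $f^\sharp$ be the step function whose value on each cell is the supremum of $f$ on that cell.

\begin{Lemma}\label{le:cover}
If $f$ is a step function, then $\|(Rf)^\sharp\|\leq q\|Rf\|$. If moreover $f\in\mathcal K$, then $\mu(\varphi(w_f)^\sharp)\leq q^2\mu(\varphi(w_f))$.
\end{Lemma}

The lemma is proved in Section \ref{sec:proofs}. Define
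\[
\beta:=\max_j\frac{\|R\one_{Q\times\{j\}}\|}{\mu(Q\times\{j\})}\in(0,\infty].
\]
For every bounded Borel function $f\geq0$,
\begin{equation}\label{eq:three}
\|Rf\|\leq\beta\mu(f^\sharp),\qquad
\|(R(f^2))^\sharp\|\leq q\beta\|f^\sharp\|^2,\qquad
\sup f\leq\beta\|f^\sharp\|.
\end{equation}
For the first bound, write $f^\sharp$ as a sum of multiples of indicators of cells, and use Minkowski's inequality and translation invariance. The second follows by applying Lemma \ref{le:cover} and the first bound to the step function $(f^\sharp)^2$. For the third, note that $R\one_\Gamma\geq\one_\Gamma$, so that $\beta\geq\mu(\Gamma)^{-1/2}$ for each cell $\Gamma$.

A superscript $(r)$ will indicate that $g$ is replaced by $rg$. Lemma \ref{le:cover} and \eqref{eq:three} apply to these kernels too. Since $R^{(r)}$ is a convolution with a matrix of finite measures, $\beta^{(r)}<\infty$. By monotone convergence, $\beta^{(r)}\uparrow\beta$.

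The first proposition upgrades a law of large numbers to a variance bound.

\begin{Proposition}\label{prop:lln}
For every stationary Hawkes process, $\beta<\infty$. If $\delta\leq1/(2Lq^2)$, then $\beta\leq2L\sqrt{2\delta}$.
\end{Proposition}

\begin{proof}
For $\theta>0$ put $\eta(\theta):=\max_j\log\E\exp(\theta(1-X_j/\E X_j))$. We claim that
\begin{equation}\label{eq:boot}
\eta(\theta)\leq\frac{\theta}{2Lq^2}\quad\Longrightarrow\quad\beta\leq\frac{2L\sqrt{2\eta(\theta)}}{\theta}.
\end{equation}
Fix $r<1$ and an index $j$ attaining $\beta^{(r)}$. Let
\[
f:=\frac{\theta}{\E X_j}\one_{Q\times\{j\}},\qquad f':=\frac{\theta}{\E X_j}\one_{C\times\{j\}},\qquad w:=w_f^{(r)},\qquad v:=1-e^{-w}.
\]
Then $\mu(f)\geq\theta/L$. Since $w\leq w_{f'}$, formula \eqref{eq:laplace} gives $\mu(\varphi(w))\leq\eta(\theta)$. As $w=v+\varphi(w)$, equation \eqref{eq:w} reads $f=(I-rA)v+\varphi(w)$. Therefore
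\[
R^{(r)}f=v+R^{(r)}\varphi(w).
\]
Also $\varphi(w)=-\log(1-v)-v\geq v^2/2$. By \eqref{eq:three} and Lemma \ref{le:cover},
\[
\frac{\theta}{L}\beta^{(r)}\leq\|R^{(r)}f\|\leq\|v\|+\beta^{(r)}\mu(\varphi(w)^\sharp)\leq\sqrt{2\eta(\theta)}+q^2\eta(\theta)\beta^{(r)}.
\]
Under the hypothesis of \eqref{eq:boot}, the last term is at most half of the left-hand side, which is finite. Absorbing it and letting $r\uparrow1$ proves \eqref{eq:boot}.

Each $X_j/\E X_j$ is non-negative with mean $1$, so $\eta(\theta)=o(\theta)$ as $\theta\downarrow0$. Thus \eqref{eq:boot} applies for small $\theta$, and $\beta<\infty$. Finally, $e^y\leq1+y+|y|$ for $y\leq1$, so $\eta(1)\leq\delta$. The second assertion follows from \eqref{eq:boot} with $\theta=1$.
\end{proof}

The second proposition upgrades the variance bound to a bound on all cumulants.

\begin{Proposition}\label{prop:cum}
Let $N$ be a stationary Hawkes process and let $f\in\mathcal K$ with $\mu(f)>0$. Put $u:=Rf$ and $s:=\|R(f^\sharp)\|$. Then $s<\infty$,
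\begin{equation}\label{eq:k23}
\Var N(f)=\|u\|^2,\qquad\kappa_3(N(f))\leq3\|u\|\,\|R(u^2)\|\leq3q^2\beta s^3,
\end{equation}
and
\begin{equation}\label{eq:kn}
0\leq\kappa_n(N(f))\leq4q^2\,n!\,(4q^2\beta)^{n-2}s^n,\qquad n\geq2.
\end{equation}
\end{Proposition}

\begin{proof}
We have $s\leq\beta\mu(f^\sharp)<\infty$ by Proposition \ref{prop:lln}, and $\|u^\sharp\|\leq qs$ by Lemma \ref{le:cover}. In Steps 1 and 2 we suppose that $N$ is subcritical.

\emph{Step 1: An exponential moment.} Put $\chi(x):=e^x-1-x$, $\theta:=1/(4q^2\beta s)$ and $a:=q\theta s$, so that $4q\beta a=1$. Define an increasing sequence of functions by
\begin{equation}\label{eq:iter}
y_0:=0,\qquad y_{n+1}:=\theta u+AR\chi(y_n).
\end{equation}
Suppose that $\|y_n^\sharp\|\leq2a$. By \eqref{eq:three}, $y_n\leq2a\beta\leq1$, and so $\chi(y_n)\leq y_n^2$. Since $AR\leq R$, a second use of \eqref{eq:three} gives
\[
\|y_{n+1}^\sharp\|\leq a+q\beta(2a)^2=2a.
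\]
Hence $y_n$ increases to a function $y\leq1$ with $\|y\|\leq2a$ and $y=\theta u+AR\chi(y)$. As $R=I+AR$, this equation implies
\begin{equation}\label{eq:y}
y=\theta f+A(e^y-1),\qquad e^y-1=\theta u+R\chi(y).
\end{equation}
Let $Z^n_z$ consist of the first $n$ generations of $Z_z$. By the branching property, the functions $\zeta_n(z):=\log\E e^{\theta Z_z^n(f)}$ satisfy $\zeta_0=0$ and $\zeta_{n+1}=\theta f+A(e^{\zeta_n}-1)$. By induction $\zeta_n\leq y$, and so $\E e^{\theta Z_z(f)}\leq e^{y(z)}$.

Put $M_n(z):=\E Z_z(f)^n$. Since $N(f)$ is a Poisson shot noise, $\kappa_n(N(f))=\lambda(M_n)\geq0$. Using $M_1=u$, \eqref{eq:y} and $\lambda R=\mu$, we find
\begin{equation}\label{eq:series}
\sum_{n\geq2}\frac{\kappa_n(N(f))\theta^n}{n!}\leq\lambda(R\chi(y))=\mu(\chi(y))\leq4a^2=4q^2\theta^2s^2.
\end{equation}
Each term is at most the sum, which gives \eqref{eq:kn}.

\emph{Step 2: The second and third cumulants.} The functions $M_n$ are bounded by Step 1. The variable $Z_z(f)-f(z)$ is compound Poisson, with $n$th cumulant $AM_n(z)$. The relations between moments and cumulants therefore give
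\[
M_2=u^2+AM_2,\qquad M_3=u^3+3uAM_2+AM_3.
\]
So $M_2=R(u^2)$ and $M_3=R(u^3+3uAR(u^2))$. Integrating against $\lambda$, we get $\kappa_2(N(f))=\mu(u^2)$ and $\kappa_3(N(f))\leq3\mu(uR(u^2))$. The Cauchy--Schwarz inequality and $\|R(u^2)\|\leq\beta\|u^\sharp\|^2$ yield \eqref{eq:k23}.

\emph{Step 3: The general case.} Apply the first two steps to $N^{(r)}$. As $r\uparrow1$, the quantities $u^{(r)}$, $s^{(r)}$ and $\beta^{(r)}$ increase to $u$, $s$ and $\beta$. By \eqref{eq:series}, $\sup_r\E\exp(N^{(r)}(f)/(4q^2\beta s))<\infty$. Since $N^{(r)}(f)\to N(f)$ in law, all moments converge, and \eqref{eq:k23} and \eqref{eq:kn} pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f:=\sum_ja_j\one_{C\times\{j\}}$ and $f_0:=\sum_ja_j\one_{Q\times\{j\}}$. Then $f_0\leq f\leq f^\sharp$, and $f^\sharp$ is at most a sum of $L$ translates of $f_0$. With $\sigma^2:=\Var N(f)=\|Rf\|^2$, it follows that
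\[
\|Rf_0\|\leq\sigma\leq s\leq L\|Rf_0\|.
\]
In particular $s\leq L\sigma$. Taking a single non-zero $a_j$, and using $\Leb(Q)\leq\Leb(C)\leq L\Leb(Q)$, we also get
\begin{equation}\label{eq:betaeps}
\beta/L\leq\eps\leq L\beta<\infty.
\end{equation}
Now \eqref{eq:kn} and \eqref{eq:k23} give, for $n\geq3$,
\[
0\leq\kappa_n(W)\leq n!\,(16q^4L^4\eps)^{n-2},\qquad\kappa_3(W)\leq3q^2L^4\eps.
\]
Together with \eqref{eq:BE}, this proves $(ii)$. For $d=1$ we have $3q^2L^4=27$.

The upper bounds in $(i)$ follow from $(ii)$ and from $d_K\leq1$, $d_W\leq2$ and $\delta\leq\min\{2,\eps\}$. The lower bounds on the two distances follow from Lemma \ref{le:lower}.

It remains to bound $\delta$ from below, and we may suppose that $\delta\leq1/(2Lq^2)$. Then $\eps\leq2L^2$, by Proposition \ref{prop:lln} and \eqref{eq:betaeps}. By $(ii)$, $\E W_j^4=3+\kappa_4(W_j)\leq K'$, where $K'$ depends only on $d$. H\"older's inequality gives $1=\E W_j^2\leq(\E|W_j|)^{2/3}(K')^{1/3}$. Hence $\delta=\max_j\cv(X_j)\E|W_j|\geq\eps/\sqrt{K'}$.
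\end{proof}

\subsection{Moderate deviations, Bernstein inequalities and Cram\'er bounds}

By Theorem \ref{thm:main}, each $W_j$ satisfies \textbf{BCI} and \textbf{NACC} with $\Delta=1/(K\eps)$. The resulting range of moderate deviations cannot be enlarged.

\begin{Corollary}\label{cor:mdp}
Fix $d$, and consider a sequence of stationary Hawkes processes and convex windows, indexed by $\ell$. The parameters and the number of components may depend on $\ell$. Let $a_\ell\to\infty$. Then $W^{(\ell)}_{j_\ell}$ satisfies the moderate deviation principle on the scale $a_\ell$ for every choice of components $j_\ell$ if and only if $a_\ell\eps_\ell\to0$.
\end{Corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}$(ii)$ and \textbf{MDP}. Conversely, let $j_\ell$ attain $\eps_\ell$. Counts are non-negative, so $W^{(\ell)}_{j_\ell}/a_\ell\geq-1/(a_\ell\eps_\ell)$. If $a_\ell\eps_\ell\not\to0$, some half-line $(-\infty,-x)$ has probability zero for infinitely many $\ell$. This contradicts the large deviation lower bound.
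\end{proof}

\subsection{Joint Gaussian approximation}

\begin{Corollary}\label{cor:joint}
In the setting of Theorem \ref{thm:main}, suppose that $\eps\leq1/2$. Let $\mathbf G$ be a centered Gaussian vector with the covariance of $\mathbf W=(W_1,\dots,W_D)$. Then, for every product of intervals $B\subset\R^D$,
\[
|\PP(\mathbf W\in B)-\PP(\mathbf G\in B)|\leq K\big(\eps^2\log^7(D/\eps)\big)^{1/6},
\]
where $K$ depends only on $d$.
\end{Corollary}

\begin{proof}
Repeating a coordinate if necessary, assume that $D\geq3$. Let $n:=\lfloor\eps^{-2}\rfloor\geq4$. The vector $\mathbf W$ is infinitely divisible, as a limit of such vectors. So it has the law of $n^{-1/2}\sum_{i\leq n}\xi_i$, with $\xi_i$ independent, identically distributed and centered. Each coordinate $\xi_{1j}$ has variance $1$ and, for $k\geq3$,
\[
0\leq\kappa_k(\xi_{1j})=n^{k/2-1}\kappa_k(W_j)\leq k!K^{k-2}.
\]
Hence there is $b\geq1$, depending only on $d$, with $\E|\xi_{1j}|^3\leq b$, $\E\xi_{1j}^4\leq b^2$ and $\E e^{|\xi_{1j}|/b}\leq2$. Under these conditions, \cite[Proposition 2.1]{CCK} bounds the error over rectangles by an absolute constant times $(b^2\log^7(Dn)/n)^{1/6}$.
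\end{proof}

\subsection{Critical rates and arbitrary windows}

If $f\geq0$ and $Rf\in L^2(\mu)$, then $(I-A)Rf=f$. By \eqref{eq:det}, $Rf$ is therefore obtained from $f$ by the Fourier multiplier $(I-\hat g)^{-1}$. So \eqref{eq:k23} shows that the spectral formula of \cite{H,BMR} is valid for every stationary Hawkes process:
\begin{equation}\label{eq:bartlett}
\Var X_j=\frac1{(2\pi)^d}\int|\widehat{\one_C}(\omega)|^2\sum_im_i\big|[(I-\hat g(\omega))^{-1}]_{ij}\big|^2\,\dd\omega<\infty.
\end{equation}
This makes the rate in Theorem \ref{thm:main} explicit.

\begin{Example}\rm
Consider a stationary Hawkes process with $D=1$, $h=1$ and $|1-\hat g(\omega)|\asymp\min\{1,|\omega|^\alpha\}$, where $0<\alpha<d/2$. The processes without ancestors of \cite{BM}, for which $d=1$ and $g(t)\sim\mathrm{const}\cdot t^{-1-\alpha}$, are of this kind. For a fixed convex window $C$, \eqref{eq:bartlett} gives $\Var N(TC)\asymp T^{d+2\alpha}$ as $T\to\infty$. So both distances to the Normal law have the exact order $T^{\alpha-d/2}$, and moderate deviations hold exactly on the diverging scales $o(T^{d/2-\alpha})$.
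\end{Example}

For a fixed process, the qualitative central limit theorem needs no convexity.

\begin{Theorem}\label{thm:borel}
Let $N$ be a stationary Hawkes process, and let $B_\ell\subset E$ be bounded Borel sets with $\mu(B_\ell)\to\infty$. Then the standardization of $N(B_\ell)$ converges to $G$ in $d_K$ and in $d_W$.
\end{Theorem}

\begin{proof}
We split $R$ in the manner of Stone's decomposition of renewal measures \cite{Stone}. By \eqref{eq:bartlett}, the entries of $(I-\hat g)^{-1}$ are square integrable near $0$. Fix $\eta>0$, and let $0\leq\psi\leq1$ be a smooth function equal to $1$ near $0$. If the support of $\psi$ is small enough, the operator with multiplier $\psi(I-\hat g)^{-1}$ has norm at most $\eta$ from $L^1(\mu)$ to $L^2(\mu)$ and from $L^2(\mu)$ to $L^\infty(\mu)$.

The function $\det(I-\hat g)$ does not vanish on the support of $1-\psi$, and it tends to $1$ at infinity. By Wiener's lemma, the entries of $(1-\psi)(I-\hat g)^{-1}$ are Fourier transforms of finite measures. So the corresponding operator has norm at most some $K_\eta<\infty$ on $L^2(\mu)$ and on $L^\infty(\mu)$.

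Let $u_\ell:=R\one_{B_\ell}$ and $\sigma_\ell:=\|u_\ell\|\geq\mu(B_\ell)^{1/2}\to\infty$. Both $u_\ell$ and $R(u_\ell^2)$ belong to $L^2(\mu)$, by \eqref{eq:k23}. The decomposition gives
\[
\|u_\ell\|_\infty\leq K_\eta+\eta\sigma_\ell,\qquad\|R(u_\ell^2)\|\leq K_\eta\|u_\ell\|_\infty\sigma_\ell+\eta\sigma_\ell^2.
\]
As $\eta$ is arbitrary, the first bound shows that $\|u_\ell\|_\infty=o(\sigma_\ell)$. The second then shows that $\|R(u_\ell^2)\|=o(\sigma_\ell^2)$. By \eqref{eq:k23}, $\kappa_3(N(B_\ell))=o(\sigma_\ell^3)$, and \eqref{eq:BE} concludes the proof.
\end{proof}

\section{Application to Hawkes processes with an empty past}\label{sec:empty}

In this section $d=D=1$, the kernel $g$ vanishes on $(-\infty,0]$, and the ancestors form a Poisson process of constant intensity $\lambda>0$ on $(0,\infty)$. Put $H(t):=\int_0^tg$.

\begin{Theorem}\label{thm:empty}
There are absolute constants $c,K\in(0,\infty)$ with the following property. Let $T>0$ satisfy $H(T)\leq1$, let $W_T$ be the standardization of $X:=N((0,T])$, and put
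\[
\Delta_T:=\Big(\lambda\int_0^T(1-H(t))\,\dd t\Big)^{1/2}.
\]
Then $1/(8\Delta_T)\leq\cv(X)\leq3/\Delta_T$, and $W_T$ satisfies $\mathbf S(\Delta_T/K)$. Both $d_K(W_T,G)$ and $d_W(W_T,G)$ lie between $c\min\{1,1/\Delta_T\}$ and $K\min\{1,1/\Delta_T\}$.
\end{Theorem}

\begin{proof}
We may replace $g$ by the sub-probability density $g\one_{(0,T]}$. Let $U(t):=\sum_{n\geq0}g^{*n}([0,t])$, with $g^{*0}$ the Dirac mass at $0$, be its renewal function. It is finite, non-decreasing and subadditive. Write $U_*:=U(T)\geq1$.

We let $A$ and $R$ act on bounded functions on $(0,T]$. Then $u:=R1=U(T-\cdot)$, the operator $R$ has norm at most $U_*$ for the supremum norm, and the measure $\lambda R$ has density $\lambda U(t)$.

\emph{Step 1: Cumulants.} Run the iteration \eqref{eq:iter} with $\theta:=1/(4U_*^2)$. If $y_n\leq2\theta U_*$, then $y_n\leq1$ and $y_{n+1}\leq\theta U_*+U_*(2\theta U_*)^2=2\theta U_*$. As in \eqref{eq:y} and \eqref{eq:series},
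\begin{equation}\label{eq:emptyseries}
\sum_{n\geq2}\frac{\kappa_n(X)\theta^n}{n!}\leq\lambda\int_0^TR\chi(y)(t)\,\dd t\leq4\lambda TU_*^3\theta^2.
\end{equation}

\emph{Step 2: Mean and variance.} As in Step 2 of the proof of Proposition \ref{prop:cum},
\[
\E X=\lambda\int_0^TU(t)\,\dd t,\qquad\Var X=\lambda\int_0^TU(T-t)^2U(t)\,\dd t.
\]
Subadditivity gives $U(t)+U(T-t)\geq U_*$ on $[0,T]$. On $[T/4,T/2]$ it gives $U(t)\geq U_*/4$ and $U(T-t)\geq U_*/2$. Hence
\begin{equation}\label{eq:meanvar}
\tfrac12\lambda TU_*\leq\E X\leq\lambda TU_*,\qquad\tfrac1{64}\lambda TU_*^3\leq\Var X\leq\lambda TU_*^3.
\end{equation}

\emph{Step 3: The size of $U_*$.} We recall an estimate of Erickson \cite{Er}. The integrated renewal equation is
\[
\int_0^TU(T-t)(1-H(t))\,\dd t=T.
\]
The left-hand side is at most $U_*\Delta_T^2/\lambda$. Both factors in the integrand are non-increasing, so by Chebyshev's integral inequality it is at least $U_*\Delta_T^2/(2\lambda)$. Thus
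\begin{equation}\label{eq:erickson}
\Delta_T^{-2}\leq\frac{U_*}{\lambda T}\leq2\Delta_T^{-2}.
\end{equation}

The bounds on $\cv(X)$ follow from \eqref{eq:meanvar} and \eqref{eq:erickson}. Combining these two estimates with \eqref{eq:emptyseries}, we get
\[
0\leq\kappa_n(W_T)\leq256\,n!\Big(\frac{4U_*^2}{\sqrt{\Var X}}\Big)^{n-2}\leq256\,n!\Big(\frac{32\sqrt2}{\Delta_T}\Big)^{n-2},\qquad n\geq3.
\]
This gives $\mathbf S(\Delta_T/K)$. The bounds on the distances follow from \eqref{eq:BE} and Lemma \ref{le:lower}.
\end{proof}

\begin{Corollary}\label{cor:empty}
Along any sequence of parameters $(\lambda,g,T)$ with $H(T)\leq1$, the variables $W_T$ converge in law to $G$ if and only if $\Delta_T\to\infty$. The moderate deviation principle holds on a diverging scale if and only if that scale is $o(\Delta_T)$.

In particular, fix $\lambda>0$ and a critical kernel, $\int_0^\infty g=1$. Then $W_T\to G$ in law as $T\to\infty$ if and only if $\int_0^\infty tg(t)\,\dd t=\infty$. In that case the exact order of both distances is $(\lambda\int_0^\infty\min\{t,T\}g(t)\,\dd t)^{-1/2}$.
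\end{Corollary}

\begin{proof}
Convergence in law to $G$ is equivalent to convergence in $d_K$. For moderate deviations, argue as in Corollary \ref{cor:mdp}. For a critical kernel, $\int_0^T(1-H)=\int_0^\infty\min\{t,T\}g(t)\,\dd t$.
\end{proof}

\section{Application to generalized compound Hawkes processes}\label{sec:gen}

\subsection{Gaussian approximation and cumulant bounds}

We consider the following subclass of the generalized compound Hawkes processes of \cite{KT}. The ancestors form a Poisson process of intensity $\lambda>0$ on $\R^d$. Each point has a number of children distributed as $P$, with $h:=\E P\in(0,1)$. The children are displaced from their parent independently, with density $g/h$. The points carry marks that are independent copies of a real random variable $M$, independent of the points. Let $X$ be the number of points in a convex window $C$, and $V$ the sum of their marks.

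Put $p_k:=h^{-k}\E[P(P-1)\cdots(P-k+1)]$. We assume that, for some $B\geq1$,
\begin{equation}\label{eq:B}
p_2\geq1/B,\qquad p_k\leq k!B^{k-1}\ \ (k\geq2),\qquad\E M^2=1,\qquad\E e^{|M|/B}\leq2.
\end{equation}
The conditions on $P$ hold with any $B\geq2$ for all Poisson laws and all Binomial laws with at least two trials, however close $h$ is to $1$.

\begin{Theorem}\label{thm:gen}
Assume \eqref{eq:B}. Let $\eps:=\cv(X)$, and let $W$ be the standardization of $V$. Then $W$ satisfies $\mathbf S(1/(K\eps))$, and $d_K(W,G)$ and $d_W(W,G)$ are at most $K\eps$, where $K$ depends only on $d$ and $B$. If $M\geq0$, both distances are at least $c\min\{1,\eps\}$, with $c>0$ absolute.
\end{Theorem}

\begin{proof}
Constants $c_i$ and $K_i$ depend only on $d$ and $B$. Let $m:=\lambda/(1-h)$, and define $A$, $R$, $\beta$, $u:=R\one_C$ and $s:=\|R(\one_C^\sharp)\|$ as before. Write $\sigma^2:=\Var X$, and let $F_k\geq0$ be the factorial cumulants of $X$, so that $\log\E(1+t)^X=\sum_{k\geq1}F_kt^k/k!$ for $t\geq0$.

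\emph{Step 1: The count.} Let $Z_x$ now be the family of $x$ for the offspring law $P$. For $t\geq0$, the function $x\mapsto\E(1+t)^{Z_x(C)}-1$ is the minimal non-negative solution of
\[
z=t\one_C+Az+\Psi(Az),\qquad\Psi(y):=t\one_Cy+(1+t\one_C)\sum_{k\geq2}\frac{p_k}{k!}y^k.
\]
Let $t\leq1/(20Bq^2\beta s)$ and $a:=qts$. Define $z_0:=tu$ and $z_{n+1}:=tu+R\Psi(Az_n)$. This sequence increases, and $t\one_C\leq z_n$ and $Az_n\leq z_n$.

Suppose that $\|z_n^\sharp\|\leq2a$, as is true for $n=0$. By \eqref{eq:three}, $z_n\leq2a\beta\leq1/(2B)$. Hence $\Psi(Az_n)\leq5Bz_n^2$, and
\[
\|z_{n+1}^\sharp\|\leq a+5Bq\beta(2a)^2\leq2a.
\]
The limit of $z_n$ solves the equation, so it dominates the minimal solution. Integrating against $\lambda$ gives
\begin{equation}\label{eq:fact}
\sum_{k\geq2}F_kt^k/k!\leq20Bq^2s^2t^2.
\end{equation}
Identifying the coefficient of $t^2$ in the equation, we find
\[
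\sigma^2=F_1+F_2=\mu\big(\one_C+2\one_CAu+p_2(Au)^2\big).
\]
Since $u=\one_C+Au$, this yields $\sigma^2\geq\|u\|^2/B$. The proof of Theorem \ref{thm:main} gives $s\leq L\|u\|$ and $\beta\leq L\|u\|/\E X$. So \eqref{eq:fact} implies
\begin{equation}\label{eq:fact2}
\sum_{k\geq2}F_kt^k/k!\leq K_1\sigma^2t^2\qquad\text{for }0\leq t\leq c_1/(\eps\sigma).
\end{equation}

\emph{Step 2: The marks.} Let $\tau^2:=\Var V=F_1+(\E M)^2F_2$. Then
\[
\tau^2\geq F_1,\qquad\tau\geq|\E M|\sigma,\qquad\eps\tau\geq\sigma/\sqrt{F_1}\geq1.
\]
Let $\theta$ be complex with $|\theta|\leq c_2/(\eps\tau)$, where $c_2$ is small, and put $t(\theta):=\E e^{\theta M}-1$. Since $|\theta|\leq c_2\leq1/B$, we have $|t(\theta)-\theta\E M|\leq2B^2|\theta|^2$. Also $\sigma|\theta|\leq c_2F_1/\tau\leq c_2\tau$. Therefore
\[
\sigma|t(\theta)|\leq\tau|\theta|+2B^2c_2\tau|\theta|\leq2\tau|\theta|\leq c_1/\eps.
\]
For real $\theta$ we have $\log\E e^{\theta V}=\sum_{k\geq1}F_kt(\theta)^k/k!$. By \eqref{eq:fact2}, this series is analytic in the above disc, and it differs there from $\theta\E V$ by at most
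\[
2B^2F_1|\theta|^2+4K_1\tau^2|\theta|^2\leq K_2\tau^2|\theta|^2.
\]
Cauchy's estimate gives $|\kappa_n(W)|\leq K_2\,n!\,(\eps/c_2)^{n-2}$, which is the cumulant bound.

The right-hand side of \eqref{eq:BE} is at most $\kappa_4(W)^{1/2}$, by the Cauchy--Schwarz inequality. This gives the upper bounds on the distances. If $M\geq0$, then $\cv(V)=\tau/(F_1\E M)\geq\eps$, and Lemma \ref{le:lower} applies.
\end{proof}

\subsection{Comparison with some related literature}

\subsubsection{Gaussian approximation}

For a univariate subcritical process, \eqref{eq:bartlett} gives $\eps^2\leq1/(\lambda(1-h)\Leb(C))$. So for convex windows, even the worst case of Theorem \ref{thm:main} over all kernels replaces the factor $(1-h)^{-5}$ of \eqref{eq:KT} by a constant times $(1-h)^{-1/2}$. The bounds of \cite{KT} allow Borel windows and an arbitrary geometry of the families, which our quantitative results do not.

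For multivariate processes, \cite{Kh} gives a rate $T^{-1/2}$ for a fixed subcritical model with exponential kernels. Theorem \ref{thm:main} and Corollary \ref{cor:joint} hold for all kernels and are uniform in the model. We do not claim that the exponent in Corollary \ref{cor:joint} is optimal.

Horst and Xu \cite{HX} prove functional limit theorems for critical processes with an empty past. Their Gaussian limit assumes a regularly varying tail. At the level of the count at time $T$, Corollary \ref{cor:empty} removes this assumption and gives the exact rate. It also locates the boundary of the Gaussian regime for nearly unstable sequences with kernel mass at most $1$, such as those of \cite{JR}.

\subsubsection{Moderate deviations and concentration}

In \cite[Corollary 7.4]{KT}, the parameter $\Delta$ is of order $(1-h)^6\sqrt{\lambda\Leb(C)}$ near criticality, and exponential marks are treated with the exponent $\gamma=1$. For stationary processes and convex windows, Theorem \ref{thm:gen} gives $\gamma=0$ for these marks, with $\Delta$ at least of order $\sqrt{\lambda(1-h)\Leb(C)}$.

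Exponential moments of multivariate processes with arbitrary kernels were obtained in \cite{Leb}, when the spectral radius is less than $1$. Recursions for the cumulants of Hawkes processes appear in \cite{JHR}. Related moment recursions for critical branching random walks on $\mathbb Z^d$ are analyzed in \cite{AHJ} by means of Green function estimates. Here \eqref{eq:three} takes the place of both the spectral gap and such estimates.

\section{Conclusion}\label{sec:concl}

For stationary linear Hawkes processes in convex windows, the means and variances of the counts determine, up to constants depending only on $d$, the worst Normal approximation error over the components. They also determine the common range of moderate deviations. Nothing else about the kernels or the network is needed.

The proofs rely on linearity and positivity, and they do not cover inhibition or nonlinear rate functions. With an empty past we have treated only one component. It would be interesting to know whether $\eps$ also controls the total variation distance between a univariate count and a discretized Normal law.

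\section{Proofs of Lemmas \ref{le:laplace}, \ref{le:classical}, \ref{le:lower} and \ref{le:cover}}\label{sec:proofs}

\subsection{Proof of Lemma \ref{le:laplace}}

Consider first a subcritical process $N$. By the branching property, $e^{-w^n(z)}$ is the Laplace functional at $f$ of the first $n$ generations of $Z_z$. Hence $\E e^{-Z_z(f)}=e^{-w_f(z)}$. Put $v:=1-e^{-w_f}$. We have $v\leq w_f\leq Rf\in L^1(\mu)$. The Laplace functional of the Poisson process of families and \eqref{eq:w} give
\[
-\log\E e^{-N(f)}=\lambda(v)=\mu(v)-\mu(Av)=\mu(v-w_f+f)=\mu(f)-\mu(\varphi(w_f)).
\]
This is \eqref{eq:laplace}.

In general, the iterates defining $w_f^{(r)}$ increase both in $n$ and in $r$, so $w^{(r)}_f\uparrow w_f$. Applying the subcritical case to $N^{(r)}$, we obtain
\[
\log\E e^{\mu(f)-N^{(r)}(f)}\uparrow\mu(\varphi(w_f)),\qquad f\in\mathcal K.
\]
So \eqref{eq:laplace} says that $\E e^{-N^{(r)}(f)}\to\E e^{-N(f)}$ for all $f\in\mathcal K$. Weak convergence is the same statement for continuous $f\in\mathcal K$. The two statements are equivalent, since the Laplace functional of a process with mean measure $\mu$ is $1$-Lipschitz for the norm of $L^1(\mu)$.

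Replacing $f$ by $\theta f$ shows that $N^{(r)}(f)\to N(f)$ in law. Each $N^{(r)}(f)$ is compound Poisson, and the mean number of families that contribute to it is at most $\mu(\{f>0\})$. So $N(f)$ is non-negative and infinitely divisible, with $\PP(N(f)=0)\geq e^{-\mu(\{f>0\})}>0$. Such a variable is compound Poisson. \hfill$\square$

\subsection{Proof of Lemma \ref{le:classical}}

Taking expectations in \eqref{eq:intensity} gives \eqref{eq:balance}. Let $\Lambda$ be the random measure on $E$ with densities $\Lambda_j$, so that $\Lambda(f)=\lambda(f)+N(Af)$ for $f\geq0$. Put $\mathcal F_{-\infty}:=\bigcap_t\mathcal F_t$. By Lemma \ref{le:laplace}, it suffices to verify \eqref{eq:laplace}.

\emph{Step 1: $\E[N(f)\,|\,\mathcal F_{-\infty}]=\mu(f)$ for all Borel $f\geq0$.} We use an argument of Choquet--Deny type. Let $\xi$ be the indicator of an event of $\mathcal F_{-\infty}$, and put $\rho_j(t):=\E[\xi(\Lambda_j(t)-m_j)]$. These functions are bounded, and the measure $\E[\xi N_j(\dd t)]$ has density $\rho_j(t)+m_j\E\xi$. By \eqref{eq:intensity} and \eqref{eq:balance},
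\[
\rho_j=\sum_ig_{ij}*\rho_i.
\]
Cramer's rule in the convolution algebra of finite signed measures gives $\varrho*\rho_j=0$, where $\varrho$ has Fourier transform $\det(I-\hat g)$.

Let $\psi$ be a Schwartz function whose Fourier transform has compact support in $\R\setminus\{0\}$. By \eqref{eq:det} and Wiener's lemma, $\psi=\psi_1*\varrho$ for some $\psi_1\in L^1(\R)$. Hence $\psi*\rho_j=0$. So the Fourier transform of the tempered distribution $\rho_j$ is supported in $\{0\}$. Thus $\rho_j$ is a polynomial and, being bounded, a constant. This constant equals $T^{-1}\E[\xi(N_j((0,T])-m_jT)]$ for every $T>0$, and so it is zero by the $L^1$ ergodic theorem.

\emph{Step 2: The conditional Laplace functional.} Let $f\in\mathcal K$ vanish outside the time interval $(s_0,s_1]$. Put $w:=w_f$ and $v:=1-e^{-w}$. Both vanish after time $s_1$. For $s\leq s_0$ let $v_s:=v\one_{(s,\infty)}$, $w_s:=w\one_{(s,\infty)}$ and
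\[
Y_s:=\lambda(v_s)+N(\one_{(-\infty,s]}Av_s).
\]
The variable $Y_s$ is non-negative, integrable and $\mathcal F_s$-measurable. After time $s$ we have $Av_s=Av=w-f$. Hence
\begin{equation}\label{eq:Ys}
\Lambda(v_s)=Y_s+N(w_s)-N(f).
\end{equation}
Consider the process
\[
\mathcal E_t:=\exp\big(-Y_s-N(w\one_{(s,t]})+\Lambda(v\one_{(s,t]})\big),\qquad t\geq s.
\]
It equals $e^{-Y_s}$ times the stochastic exponential of $-\int_{(s,t]}v\,\dd(N-\Lambda)$, so it is a local martingale. It is bounded by $1$, because $A(v\one_{(s,t]})\leq\one_{(-\infty,s]}Av_s+w\one_{(s,t]}$. It is therefore a martingale. By \eqref{eq:Ys}, $\mathcal E_{s_1}=e^{-N(f)}$, and so
\[
\E[e^{-N(f)}\,|\,\mathcal F_s]=e^{-Y_s}.
\]

\emph{Step 3: The limit $s\to-\infty$.} Along the integers, the reverse martingale theorem gives $Y_s\to Y:=-\log\E[e^{-N(f)}|\mathcal F_{-\infty}]$ almost surely. By Jensen's inequality, $0\leq Y_s\leq\E[N(f)|\mathcal F_s]$, so the convergence also holds in $L^1$. Step 1 gives $\E[Y_s|\mathcal F_{-\infty}]=\E Y_s$, and \eqref{eq:Ys} gives
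\[
\E Y_s=\mu(f)-\mu(\varphi(w)\one_{(s,\infty)}).
\]
Thus $Y=\E[Y|\mathcal F_{-\infty}]=\mu(f)-\mu(\varphi(w))$, which proves \eqref{eq:laplace}. \hfill$\square$

\subsection{Proof of Lemma \ref{le:lower}}

Write $\epsilon:=\cv(X)$. The measure $\nu$ is carried by $(0,\infty)$, with $\int x^2\,\dd\nu=1$ and $\int x\,\dd\nu=1/\epsilon$. Hence $\int_{x\leq\epsilon/2}x^2\,\dd\nu\leq1/2$, and
\[
J:=\int x^2\min\{1,x\}\,\nu(\dd x)\geq\tfrac14\min\{1,\epsilon\}.
\]
For $0\leq t\leq1$ we have $\E e^{\mathrm itW}=\exp(-t^2/2+a(t)-\mathrm ib(t))$, where
\[
a(t):=\int\Big(\cos tx-1+\frac{t^2x^2}2\Big)\nu(\dd x)\geq0,\qquad b(t):=\int(tx-\sin tx)\,\nu(\dd x)\in[0,\tfrac12].
\]
The function $\cos y-1+y^2/2+y-\sin y$ is positive on $(0,\infty)$. It is equivalent to $y^3/6$ at $0$ and to $y^2/2$ at infinity. So it is at least $c'y^2\min\{1,y\}$ for an absolute $c'>0$, and $a(t)+b(t)\geq c't^3J$. Since $\cos b+\sin b\geq1+b/2$ on $[0,1/2]$,
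\[
\E[\cos tW-\sin tW]=e^{-t^2/2+a(t)}\big(\cos b(t)+\sin b(t)\big)\geq e^{-t^2/2}\big(1+c't^3J/2\big).
\]
For $G$ in place of $W$, the left-hand side equals $e^{-t^2/2}$. Define
\[
p(x):=\int_0^1t(1-t)(\cos tx-\sin tx)\,\dd t.
\]
Then $\E p(W)-\E p(G)\geq c''J$, with $c''>0$ absolute. The derivative $p'$ is bounded, and two integrations by parts show that $p'(x)=O(x^{-2})$. The lemma follows, because $\E p(W)-\E p(G)$ is at most $d_W(W,G)\sup|p'|$ and at most $d_K(W,G)\int|p'|$. \hfill$\square$

\subsection{Proof of Lemma \ref{le:cover}}

Let $\Phi$ be either of the maps $f\mapsto Rf$ and $f\mapsto w_f$. It is monotone and subadditive, and it commutes with the translations $\tau_zf(x,j):=f(x+z,j)$. For the second map this follows by induction on the iterates $w^n$, since $1-e^{-x}$ is increasing and subadditive on $[0,\infty)$.

Let $\mathcal J$ be the set of the $q$ vectors $\sum_ke_kb_k$ with $e_k\in\{-1,0,1\}$. If $z\in Q-Q$ and $x\in\R^d$, then for some $e\in\mathcal J$ the points $x+z$ and $x+e$ lie in the same lattice translate of $Q$. So a step function $f$ satisfies $\tau_zf\leq\sum_{e\in\mathcal J}\tau_ef$. Applying $\Phi$ and taking the supremum over $z\in Q-Q$, we obtain
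\[
(\Phi f)^\sharp\leq\sum_{e\in\mathcal J}\tau_e\Phi f.
\]
Since $\mu$ is translation invariant, the first assertion follows from Minkowski's inequality.

The function $\varphi$ is increasing and convex on $[0,\infty)$, and $\varphi(x)/x^2=\int_0^1(1-t)e^{-tx}\,\dd t$ is decreasing. Hence, for numbers $x_e\geq0$,
\[
\varphi\Big(\sum_{e\in\mathcal J}x_e\Big)\leq\frac1q\sum_{e\in\mathcal J}\varphi(qx_e)\leq q\sum_{e\in\mathcal J}\varphi(x_e).
\]
Therefore $\varphi(w_f)^\sharp\leq q\sum_{e\in\mathcal J}\tau_e\varphi(w_f)$. Integrating against $\mu$ gives the second assertion. \hfill$\square$

\end{document}
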